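# Globally Optimal Cooperative Multi-Agent Reinforcement Learning without Observability Assumptions: A Smoothed Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a network of agents with partial observations can learn a globally optimal joint policy from polynomially many episodes. Policy gradient methods guarantee only stationarity. General results on global optimality need an observability condition and a number of episodes that is exponential in the number of agents. We show that both obstacles disappear after a small random perturbation of an arbitrary locally interacting system. The result holds on bounded-degree graphs of subexponential growth, with any fixed number of hidden bits per agent, even if each agent observes and controls only two bits per step. We give a distributed algorithm that recovers the entire hidden model in polynomial time. The model predicts the value of every history-dependent policy, so planning in it gives a globally near-optimal policy for any information structure. The number of episodes is polynomial in the network size, the horizon, the inverse accuracy and the inverse perturbation size. For decentralized policies on graphs of polynomial growth, it is independent of the network size. The proof uses a minimum-cost flow to construct a region of space-time whose hidden boundary can generically be resolved from both sides.

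**Index Terms.** Multi-Agent Reinforcement Learning, Partial Observation, Smoothed Analysis, Distributed System Identification

## I. Introduction

In cooperative Multi-Agent Reinforcement Learning (MARL), a team seeks a joint policy that maximizes the average of its local returns in an unknown environment. In a large network, each agent sees very little of the state. Zhang and Zavlanos [1] showed that such agents can still improve their policies, by perturbing them locally and running consensus on the returns. Their method reaches an approximate stationary point. Such a point can be far from optimal, and with local policies it need not even be a Nash equilibrium [2]. The problem that [1] starts from, finding an optimal joint policy, remains.

Two difficulties stand in the way. First, hidden states can conceal a combination lock, which forces exponentially many episodes [3]. The usual remedy is to assume that the observations reveal the state distribution. Second, the joint state space is exponentially large, so even under this assumption the general bounds do not scale. Learning one neighborhood at a time does not immediately help, because every neighborhood is driven by hidden feedback from the rest of the network.

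In this paper, we overcome both difficulties in the framework of smoothed analysis [4]. An adversary chooses any locally interacting system, and its probability tables are then slightly perturbed at random. The perturbation does not make a local sensor invertible, since a sensor with four outcomes has rank at most four. Instead, we use the fact that the data produced in a region grow with its volume, while its hidden exchange with the rest of the network grows with its boundary. For a suitable region this gives an exact low-rank structure, from which the hidden dynamics can be computed.

**Related work:** Under revealing conditions, partially observable problems can be learned with one agent [5], [6] and with several [7], [8]. These bounds depend polynomially on joint state or action spaces, or on the number of values of a set of variables that separates the past from the future. In our setting these quantities are exponential in the number of agents. Bounds that scale with a factored or networked system assume exactly observed states [9], [10], decodable states [11], or decoupled dynamics [12]. Hidden Markov models with more states than observations are generically identifiable [13], [14] and admit smoothed guarantees [15], again at a cost that grows with the number of joint states.

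Several of our tools come from earlier work. Recovering emission probabilities as eigenvalues goes back to [16]; see also [17]. The comparison of volume and boundary underlies the notion of injectivity for tensor networks [18] and the local identification of linear networks [19]. Generic ranks are certified by disjoint paths in [20], [21]. The use of minimum-cost flow potentials to define a cut in space-time is due to Ford and Fulkerson [22].

**Contributions:** We give a distributed method that identifies a network of hidden stochastic subsystems under local nondegeneracy conditions, the main one being a rank condition (Theorem 3.3). Our central step proves that this rank condition holds generically, although the dynamics cannot vary with time (Lemma 3.4). We deduce polynomial smoothed sample complexity for global optimality (Theorem 3.5). To our knowledge, this is the first such guarantee for dynamically coupled agents that is polynomial in both the number of agents and the horizon and assumes neither observability nor decay of correlations.

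Section II formulates the problem. Section III presents the algorithm and its guarantees. Section IV shows by an example that the perturbation is needed, and Section V concludes.

## II. Preliminaries and Problem Formulation

Consider $N$ agents on a known undirected graph of maximum degree at most $k$. Let $\mathcal N_i^q$ be the set of agents within distance $q$ of agent $i$, and let $\mathcal N_i=\mathcal N_i^1$, which includes $i$.

For every $l\in\mathcal N_i$ there is a hidden *register* $x_{il,t}$ that agent $i$ writes and agent $l$ reads. For $l\ne i$, it is an interconnection signal of $m\geq1$ bits. For $l=i$, it is a memory of $m_0\ge1$ bits. The local state is $s_{i,t}=(x_{ji,t})_{j\in\mathcal N_i}\in\mathcal S_i$. The agent does not see this state. It receives $o_{i,t}\in\{0,\dots,Y-1\}$ and then takes an action $a_{i,t}\in\{0,\dots,A-1\}$. The system evolves through the conditionally independent draws

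$$
(x_{il,0})_{l\in\mathcal N_i}\sim\mu_i,\qquad o_{i,t}\sim O_i(\cdot\mid s_{i,t}),\qquad (x_{il,t+1})_{l\in\mathcal N_i}\sim P_i(\cdot\mid s_{i,t},a_{i,t}). \tag{1}
$$

The parameters $\theta_i=(\mu_i,O_i,P_i)$ are unknown and may differ between agents. Each $\theta_i$ ranges over a product of simplices $\Theta_i$. Model (1) is a finite stochastic version of the interconnected systems of [23]. The networked dynamics of [10] are the case in which every signal copies its sender's state.

A policy may choose the joint action using the whole history of observations and actions. It is *decentralized* if each agent uses only its own history and private randomness. As in [7], rewards are included in the observations. The return $R_i\in[0,1]$ is thus a known function of agent $i$'s observations and actions at times $0,\dots,H-1$, such as a normalized discounted sum. Given any policy class $\Pi$, the goal is to solve

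$$
\sup_{\pi\in\Pi}\;J(\pi):=\frac1N\sum_{i=1}^N\mathbb E^\pi[R_i]. \tag{2}
$$

**Assumption 2.1.** There are integers $b,r\ge1$ such that $Y,A\ge2^{b+1}$ and

$$
|\mathcal N_j^r|<\Big(1+\frac b{km}\Big)^r\quad\text{for every agent } j .
$$

Lattices, their subgraphs, and all families of uniformly subexponential growth satisfy this assumption with $b=1$, for every $m$ and $m_0$, with $r$ independent of $N$. Four observations and four actions are then enough. If $b>k^2m$, the growth inequality holds with $r=1$ on every graph of degree at most $k$, however large the hidden memory is.

**Assumption 2.2.** The parameter $\theta$ is drawn once, before learning. For some $\sigma\in(0,1]$ and every set $\mathcal J$ of agents, the law of $(\theta_j)_{j\in\mathcal J}$ has density at most $\sigma^{-\dim\Theta_{\mathcal J}}$ with respect to the uniform law on $\Theta_{\mathcal J}=\prod_{j\in\mathcal J}\Theta_j$.

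The main example is

$$
\theta=(1-\sigma)\bar\theta+\sigma\tilde\theta, \tag{3}
$$

where $\bar\theta$ is arbitrary and $\tilde\theta$ is uniform. The learner knows neither of them. This smoothing acts on the system, and is unrelated to the Gaussian smoothing of the objective in [1].

Throughout, $C\geq1$ denotes a constant that depends only on $(k,m,m_0,Y,A,r)$ and may change between occurrences. We use the following inequality, in which $|\cdot|$ applied to a set denotes volume.

**Lemma 2.3 (Remez Inequality [24]).** Let $\Theta\subset\mathbb R^p$ be a convex body, let $E\subseteq\Theta$ have positive volume, and let $Q$ be a polynomial of degree at most $d$. Then $\sup_\Theta|Q|\le(4p|\Theta|/|E|)^d\sup_E|Q|$.

## III. Algorithm Design and Theoretical Analysis

We first construct a bounded region of space-time around each agent. We then show how the agent computes its parameters from the data inside and outside this region. Finally, we prove that this computation is well conditioned after smoothing. All proofs are in the Appendix.

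### A. Construction of the Local Regions

Regard every edge of the graph as $m$ parallel *lanes*, one for each bit position.

**Lemma 3.1.** Let Assumption 2.1 hold and fix an agent $i$. There are a set $D$ with $\mathcal N_i\subseteq D\subseteq\mathcal N_i^{3r+2}$, a function $h:D\to\{0,\dots,|D|\}$ that vanishes on $\mathcal N_i$, and lane-disjoint simple paths in $\mathcal N_i^{4r+3}\setminus\mathcal N_i$ such that:

1. Every lane between $D$ and its complement lies on a path, and every path contains exactly one such lane.
2. Every agent is an endpoint of at most $b$ paths.
3. After a path enters $D$, the value of $h$ strictly decreases at each step.
4. If $j,l\in D$ are joined by a lane that lies on no path, then $|h(j)-h(l)|\le1$.

These objects lie in a ball of bounded size, so the agent can find them by a bounded search. Set

$$
V=(k+1)^{4r+3},\qquad T=2V+m_0+2km .
$$

During training, all agents take independent uniform actions at times $0,\dots,4T$. We assume that the system can be run for this constant number of steps, which is automatic when $H>4T$.

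Call $(j,t)$ a *node*. It produces the data $(o_{j,t},a_{j,t})$. The register $x_{jl,t+1}$ joins node $(j,t)$ to node $(l,t+1)$, and the initial draws count as nodes at time $-1$. Define the block, the window and a distinguished node of agent $i$ by

$$
\mathcal B=\{(j,t):j\in D,\ T+h(j)\le t\le3T-h(j)\},\qquad \mathcal W=\mathcal N_i^{4r+3}\times\{0,\dots,4T\},\qquad g=(i,T-1).
$$

The *cut* is the set of registers with exactly one end in $\mathcal B$. Let $n$ be the number of their joint values. For $l\in\mathcal N_i$, the state $s_{l,T}$ consists of cut registers, because $h(l)=0$.

### B. Distributed Recovery of the Hidden Model

Let $\mathbf y$ collect the data in $\mathcal B$, except for the observations $o_{l,T}$ with $l\in\mathcal N_i$. Let $\mathbf y'$ collect the data in $\mathcal W\setminus(\mathcal B\cup\{g\})$. For a random variable $f$, define the matrix

$$
G[f](y,y')=\mathbb E\big[f\,1\{\mathbf y=y,\ \mathbf y'=y'\}\big].
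$$

Put $\chi=1\{a_g=0\}$ and $G_0=G[\chi]$. Choose rows $I$ and columns $I'$ that give an $n\times n$ minor of $G_0$ of largest absolute value. When this minor is nonzero, let $G_0^-$ contain the inverse of that submatrix in positions $I'\times I$, and zeros elsewhere. Define

$$
L_l=G[\chi1\{o_{l,T}=0\}]\,G_0^-\quad(l\in\mathcal N_i),\qquad M=G_0^-\,G[\chi1\{o_g=0\}]. \tag{4}
$$

Let $u$ be the probability vector of the record defined like $\mathbf y$, but with all times decreased by $T$. The matrices in (4) and the vector $u$ are determined by the law of the data in $\mathcal W$.

Write $\lambda_l(s)=O_l(0\mid s)$, and let $P_{il}$ be the marginal of $P_i$ on the register $x_{il}$. When $\lambda_l$ is injective, let $\psi_{l,s}$ be the Lagrange polynomial with $\psi_{l,s}(\lambda_l(s'))=1\{s=s'\}$.

**Lemma 3.2.** Suppose that $G_0$ has rank $n$ and that $\lambda_l$ is injective for all $l\in\mathcal N_i$. Then

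$$
\operatorname{tr}L_l^q=\frac n{|\mathcal S_l|}\sum_{s\in\mathcal S_l}\lambda_l(s)^q\qquad(q\ge1), \tag{5}
$$

$$
\mathbb P\big(s_g=s,\,o_g=o,\,a_g=a,\,s_{l,T}=s_l\ \forall l\big)=\mathbf 1^\top\Big(\prod_l\psi_{l,s_l}(L_l)\Big)G[1\{o_g=o,a_g=a\}]\,\psi_{i,s}(M)\mathbf 1, \tag{6}
$$

$$
\mathbb P\big(s_{l,0}=s_l\ \forall l\big)=\mathbf 1^\top\Big(\prod_l\psi_{l,s_l}(L_l)\Big)u, \tag{7}
$$

where $l$ ranges over $\mathcal N_i$. Moreover, if $x$ is the value of $x_{il}$ in a state $s'\in\mathcal S_l$, then

$$
\frac{\mathbb P(s_g=s,\,a_g=0,\,s_{l,T}=s')}{\mathbb P(s_g=s,\,a_g=1,\,s_{l,T}=s')}=\frac{P_{il}(x\mid s,0)}{P_{il}(x\mid s,1)} \tag{8}
$$

whenever the denominator on the left is positive.

Equation (5) calibrates the sensors and gives the hidden states names on which neighbors agree. Equations (6) and (7) give the laws of these states. Equation (8) separates a state into its registers. This leads to the following method.

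> **Algorithm 1: Distributed Identification from Local Cuts (agent $i$)**
>
> 1. Find $D$ and $h$ as in Lemma 3.1. Take uniform actions in $K$ training episodes, and collect the data in $\mathcal W$.
> 2. Form $G_0^-$, $L_l$, $M$ and $u$ from the empirical law of these data.
> 3. For each $l\in\mathcal N_i$, use (5) with $q\le|\mathcal S_l|$ and Newton's identities to estimate $\prod_s(z-\lambda_l(s))$. Compute its roots, and name the states of $l$ in increasing order of these roots.
> 4. Evaluate (6) and (7).
> 5. Let $s$ be the first state of $i$. For each $l\in\mathcal N_i$, sort the states of $l$ by the left side of (8). Split the list into equal consecutive groups, one for each value of $x_{il}$. Send the resulting group map $c_{il}$ to agent $l$.
> 6. Let $\hat O_i$ be the estimated law of $o_g$ given $s_g$. Let $\hat P_i$ be that of $(c_{il}(s_{l,T}))_l$ given $(s_g,a_g)$. Let $\hat\mu_i$ be that of $(c_{il}(s_{l,0}))_l$.
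> 7. Identify each state $s$ of $i$ with the tuple $(c_{ji}(s))_{j\in\mathcal N_i}$. Project every estimated distribution onto its simplex in $\ell_1$, and output $\hat\theta_i$.
>
> If an operation is undefined, the agent uses arbitrary valid tables and maps.

Each agent communicates only within $4r+3$ hops. It performs $O(K)$ counting operations and a bounded number of algebraic operations.

The conditioning of the method is measured by the *margin* $\alpha_i$, the minimum of the following numbers:

- the largest absolute value of an $n\times n$ minor of $G_0$;
- the entries of $\theta_j$, for $j\in\mathcal N_i^2$;
- $|\lambda_l(s)-\lambda_l(s')|$, for $l\in\mathcal N_i$ and $s\ne s'$;
- $|P_{il}(x\mid s,0)P_{il}(x'\mid s,1)-P_{il}(x'\mid s,0)P_{il}(x\mid s,1)|$, for $l\in\mathcal N_i$, $s\in\mathcal S_i$ and $x\ne x'$.

Permuting the values of a register does not change the observable system. Whenever $\alpha_i>0$, we therefore label the values of $x_{il}$ in increasing order of the right side of (8), with $s$ the minimizer of $\lambda_i$. With these labels, let $e_i$ be the largest total variation distance between a distribution in $\theta_i$ and its counterpart in $\hat\theta_i$.

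**Theorem 3.3 (Identification Error of Algorithm 1).** Let Assumption 2.1 hold, and let $\alpha,\xi,\delta\in(0,1)$. Fix a parameter $\theta$ with $\alpha_j\ge\alpha$ for all $j\in\mathcal N_i$. If $K\ge C\alpha^{-C}\xi^{-2}\log(2/\delta)$, then $e_i\le\xi$ with probability at least $1-\delta$.

### C. Global Optimality in Smoothed Networks

It remains to show that $G_0$ can have rank $n$ at all. Counting observations is not sufficient. Information may pass through a bottleneck, and a signal may enter the block and leave it before any sensor reads it. The set $D$ is chosen to exclude the first problem, and the function $h$ to exclude the second.

**Lemma 3.4.** Under Assumption 2.1, for every agent $i$ there is a parameter $\theta^*$ of model (1) at which $G_0$ has rank $n$.

The minors of $G_0$ are polynomials in boundedly many parameters. One such example therefore suffices to apply Lemma 2.3 near every nominal system. Let $\hat J$ be the objective (2) in the learned model, and let $V_H=\max_i|\mathcal N_i^H|$.

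**Theorem 3.5 (Smoothed Sample Complexity of Global Optimality).** Let Assumptions 2.1 and 2.2 hold, and let $\epsilon,\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$ over $\theta$ and the training data.

(a) If

$$
K\ge C\Big(\frac N{\sigma\delta}\Big)^{C}\frac{H^2}{\epsilon^2},
$$

then, simultaneously for all policies, the laws of the $H$-step trajectory of observations and actions under $\theta$ and $\hat\theta$ are within total variation distance $\epsilon$. In particular, $|J(\pi)-\hat J(\pi)|\le\epsilon$ for all $\pi$.

(b) If

$$
K\ge C\Big(\frac{HV_H}{\sigma\delta\epsilon}\Big)^{C},
$$

then $|J(\pi)-\hat J(\pi)|\le\epsilon$ simultaneously for all decentralized policies.

In either case, let $\Pi$ be any class of the policies covered. Every $\hat\pi\in\Pi$ that is $\epsilon$-optimal for $\hat J$ satisfies $J(\hat\pi)\ge\sup_{\pi\in\Pi}J(\pi)-3\epsilon$.

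On a $d$-dimensional lattice, $V_H\le(2H+1)^d$. The bound in (b) is then polynomial in $H$ and independent of $N$. The class $\Pi$ may be a parametrized family, as in [1], or all decentralized history-dependent policies. Both $\Pi$ and the returns may be chosen after training.

**Remark 3.6.** Learning the model takes polynomial time, but we make no such claim for maximizing $\hat J$. Planning needs no further episodes, yet decentralized planning is NEXP-hard in general [25]. The constants $C$, including those in the exponents, are very large. Compared with [1], we assume local dynamics and share training data within a bounded distance. Finally, (3) perturbs all entries of the local tables. It preserves the graph, but not zeros within a table.

## IV. An Illustrative Example

We adapt the combination lock of [3] to show the role of $\sigma$. Take a path with an even number $N$ of agents, with $m=m_0=1$, $Y=A=4$ and $H=N$. Fix a secret $\beta\in\{0,1,2,3\}^{N/2}$.

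In the nominal system $\bar\theta^\beta$, a token starts at agent 1. An agent $j\le N/2$ that receives the token forwards it if its action is $\beta_j$, and destroys it otherwise. An agent $j>N/2$ that receives the token observes 1 and passes it on. All other observations are 0. The return of an agent is 1 if it ever observes 1, and 0 otherwise.

**Proposition 4.1.** Perturb $\bar\theta^\beta$ as in (3), with $0\le\sigma\le1/(32N^2)$. For every algorithm that uses $K$ episodes of length at most $H$, there is a $\beta$ for which it returns a $1/8$-optimal policy with probability at most $(K+2)2^{-N}+2KN^2\sigma$.

Exponentially many episodes are therefore needed when $\sigma=0$, and the dependence on $1/\sigma$ in Theorem 3.5 cannot be made polylogarithmic. Now take $\sigma=N^{-3}$. By (12) below, no policy value changes by more than $2/N$, so a good policy must still find the secret. Nevertheless, Theorem 3.5 shows that polynomially many episodes suffice.

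## V. Conclusion

We showed that, after a small random perturbation, a locally interacting system on a graph of slow growth can be learned well enough to solve cooperative MARL to global optimality. Two observed bits and two controlled bits per agent suffice, and the identification is distributed and runs in polynomial time. It remains open whether two bits suffice on all bounded-degree graphs, and whether the exponents can be made independent of the size of the hidden state.

## Appendix

### A. Proof of Lemma 3.1

By Assumption 2.1, there are no nonempty sets $X_0\subseteq\dots\subseteq X_r\subseteq\mathcal N_j^r$ with

$$
b|X_q|\le km|X_{q+1}\setminus X_q|\qquad(0\le q<r), \tag{9}
$$

since (9) implies $|X_r|\ge(1+b/(km))^r$. Write $w(X,X')$ for the number of lanes between two disjoint sets of agents.

*Choice of $D$.* Let $D_0=\mathcal N_i^{2r+2}$, and let $D$ minimize

$$
\Phi(D)=w(D,D^c)+b|D\triangle D_0|
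$$

over all sets of agents. This functional is unchanged when both $D$ and $D_0$ are complemented.

Suppose that $j\notin D$ and $\mathcal N_j^r\subseteq D_0$, and put $X_q=\mathcal N_j^q\setminus D$. Minimality gives

$$
0\le\Phi(D\cup X_q)-\Phi(D)\le km|X_{q+1}\setminus X_q|-b|X_q|,
$$

which is (9), a contradiction. The same argument for the complements excludes $j\in D$ with $\mathcal N_j^r\subseteq D_0^c$. Hence

$$
\mathcal N_i^{r+2}\subseteq D\subseteq\mathcal N_i^{3r+2}. \tag{10}
$$

*A flow inside $D$.* Give each $j\in D$ a supply of $w(\{j\},D^c)$, and call $j$ a source if this is positive. Give both orientations of every edge inside $D$ capacity $m$ and cost 1. Join every $j\in D$ to a common sink by an arc of capacity $b$ and cost 0.

For $X\subseteq D$, the inequality $\Phi(D)\le\Phi(D\setminus X)$ implies

$$
w(X,D^c)\le w(X,D\setminus X)+b|X|.
$$

By the max-flow min-cut theorem, all supply can be routed to the sink.

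A feasible minimum-cost flow problem with integer data has an integer optimal flow and integer potentials $h$ with the following property [26, Ch. 9]. On each arc $(j,l)$ of cost $c$,

$$
\text{positive flow}\ \Rightarrow\ h(j)-h(l)\ge c,\qquad \text{flow below capacity}\ \Rightarrow\ h(j)-h(l)\le c. \tag{11}
$$

Normalize $h$ to be zero at the sink. By (11), the flow is acyclic and decomposes into unit paths along which $h$ strictly decreases within $D$. All vertices on these paths have $h\ge0$. Replacing $h$ by $\max\{h,0\}$ therefore preserves (11). Every vertex with $h>0$ sends exactly $b$ units to the sink. No edge carries flow in both directions, so the unit paths can be assigned distinct lanes.

*The flow stays near the sources.* Suppose that $h(j)>0$ and that no source is within distance $r-1$ of $j$. Let $X_q$ be the set of vertices from which $j$ can be reached by at most $q$ arcs of positive flow. All of them have $h>0$, so $X_q$ sends $b|X_q|$ units to the sink. For $q<r$, it contains no source, and all its inflow comes from $X_{q+1}\setminus X_q$. This again gives (9), a contradiction.

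Thus, vertices with $h>0$ are within distance $r-1$ of a source, and all unit paths stay within distance $r$ of the sources. By (10), the sources are at distance at least $r+2$ from $i$. Hence the paths avoid $\mathcal N_i$, and $h$ vanishes there.

*Joining the two sides.* The same construction gives unit paths in $D^c$. Their sources lie in $\mathcal N_i^{3r+3}$, so they stay in $\mathcal N_i^{4r+3}$. Each lane between $D$ and $D^c$ accounts for one unit of supply at each of its ends. Join the two corresponding unit paths through that lane. This proves properties 1–3.

An edge inside $D$ with an unused lane is below capacity in both directions, so (11) gives property 4. Finally, replace the distinct values of $h$ by their ranks $0,1,2,\dots$. This preserves strict inequalities, increases no difference, and gives $h\le|D|$. ∎

### B. Proof of Lemma 3.2

Under uniform actions, the joint probability of all variables is a product of one factor per node. Each factor involves only that node's data and its incident registers.

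Fix the cut values $z$. Multiply the factors in $\mathcal B$, and sum over the internal registers and the observations omitted from $\mathbf y$. Call the result $U(y,z)$. Let $f$ be any function of $(s_g,o_g,a_g,(s_{l,T})_l)$. It involves only cut registers and variables outside $\mathcal B$. Summing $f$ times the remaining factors gives a matrix $W_f$ with $n$ rows such that

$$
G[f]=UW_f .
$$

In particular, $\operatorname{rank}G_0\le n$ for every parameter. The selected submatrix of $G_0=UW_\chi$ is an invertible product of two $n\times n$ matrices, so $W_\chi G_0^-U$ is the identity.

Let $\Lambda_l$ be the diagonal matrix that multiplies coordinate $z$ by $\lambda_l(s_{l,T})$. The observation $o_{l,T}$ is absent from $\mathbf y$ and $\mathbf y'$ and affects no other variable. Therefore $G[\chi1\{o_{l,T}=0\}]=U\Lambda_lW_\chi$, and

$$
L_lU=U\Lambda_l,\qquad \operatorname{tr}L_l^q=\operatorname{tr}\Lambda_l^q,\qquad L_lG[f]=G[\lambda_l(s_{l,T})f].
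$$

Each state of $l$ occurs in $n/|\mathcal S_l|$ cut configurations, which proves (5).

Next, cut around $\mathcal B\cup\{g\}$. This replaces the outgoing registers of $g$ by its incoming registers. They have the same total number of bits, so the new cut also has $n$ configurations. Now $f$ involves only cut registers and inside variables, so $G[f]=U'_fW'$. As before, $W'G_0^-U'_\chi$ is the identity, and $G[\chi1\{o_g=0\}]=U'_\chi\Lambda W'$, where $\Lambda$ multiplies by $\lambda_i(s_g)$. Hence

$$
G[f]M=U'_f\Lambda W'=G[f\lambda_i(s_g)].
$$

Applying the Lagrange polynomials to $L_l$ and $M$ thus inserts the indicators of the hidden states. Summing all entries proves (6).

Shift $\mathcal B$ back by $T$ steps. Its nodes still have nonnegative times, and its matrix is still $U$, because the kernels do not depend on time. Hence $u=Uv$ for a vector $v$, where $U(y,z)v(z)$ is the joint probability of the shifted record and the shifted cut values. The identity $L_lU=U\Lambda_l$ gives (7).

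Finally, condition on $(s_g,a_g)=(s,a)$. The register $x_{il,T}$ then has law $P_{il}(\cdot\mid s,a)$. It is independent of the other registers in $s_{l,T}$, whose joint law does not depend on $a$. Since $a_g$ is uniform and independent of $s_g$, taking the ratio proves (8). ∎

### C. Proof of Theorem 3.3

The data in a window take at most $C$ values. By Hoeffding's inequality, with probability at least $1-\delta$, the empirical window laws of all $j\in\mathcal N_i$ have $\ell_1$ error at most

$$
\eta=C\sqrt{\log(2/\delta)/K}.
$$

We work on this event. By the choice of $K$, we may assume $\eta\le\alpha^C/C$ for any fixed $C$ needed below.

Call a computed quantity *accurate* if its exact value is at most $C\alpha^{-C}$ in magnitude and its error is at most $C\alpha^{-C}\eta$. A bounded number of sums and products preserves accuracy. So does division by an accurate quantity whose exact magnitude is at least $\alpha^C/C$. We follow the computation of any $j\in\mathcal N_i$.

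*Step 2.* Every empirical minor has error at most $C\eta$. The selected minor therefore has true absolute value at least $\alpha/2$. The proof of Lemma 3.2 applies to any nonzero minor. By Cramer's rule, $G_0^-$, $L_l$ and $M$ are accurate for the selected one.

*Step 3.* By (5) and Newton's identities, the coefficients of $F(z)=\prod_s(z-\lambda_l(s))$ are accurate. Its roots lie in $[0,1]$ and are at least $\alpha$ apart. For $0<\tau\le\alpha/3$, the values $F(\lambda_l(s)\pm\tau)$ have opposite signs and magnitude at least $\tau(\alpha/2)^{|\mathcal S_l|-1}$. For a suitable $\tau=C\alpha^{-C}\eta$, the estimated polynomial has the same signs. It therefore has exactly one root within $\tau$ of each true root. The roots are accurate, their order is correct, and the Lagrange coefficients are accurate.

*Steps 4 and 5.* The right sides of (6) and (7) are now accurate. Given the past, the incoming registers of a node are drawn independently, and for the nodes involved each value has probability at least $\alpha$. The probabilities on the left of (8) are thus at least $\alpha^{2k+2}/A$, so the ratios are accurate. Ratios for different register values differ by at least $\alpha$, and each register value occurs in equally many states. Sorting therefore recovers every group map $c_{jl}$ exactly.

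*Steps 6 and 7.* The conditioning events have probability at least $\alpha^{k+1}/A$. The exact conditional laws are $O_i$ and $P_i$, and the exact initial law is $\mu_i$. The maps received from the neighbors identify the states of $i$ correctly. Projection at most doubles the $\ell_1$ error. Hence $e_i\le C\alpha^{-C}\eta\le\xi$. ∎

### D. Proof of Lemma 3.4

We construct a deterministic system in which each of $\mathbf y$ and $\mathbf y'$ determines the cut values.

*The system.* Use $2^{b+1}$ of the observations, viewed as bit strings indexed by $0,\dots,b$. Map the actions onto such strings, with action 0 mapped to the zero string. A *slot* is one bit position of one register, so a lane has one slot in each direction. All slots start at zero, and observation bits not specified below are zero.

Each agent gives distinct indices in $\{1,\dots,b\}$ to the paths of Lemma 3.1 that end at it. Every path operates in both directions. At each step, an endpoint writes its action bit for that path into the first slot. Intermediate agents copy the bit forward. The other endpoint displays the arriving bit as its observation bit for that path.

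Assign each unused lane to one of its two ends. The *loop* of agent $j$ is a closed walk that passes through its $m_0$ memory slots and goes out and back along every lane assigned to it. Its length satisfies $1\le\ell_j\le m_0+2km$. Bits advance by one slot per step. Agent $j$ displays the last slot as its observation bit $o^0_{j,t}$, and writes $o^0_{j,t}\oplus a^0_{j,t}$ into the first slot. Thus

$$
o^0_{j,t+\ell_j}=o^0_{j,t}\oplus a^0_{j,t}. \tag{$*$}
$$

Every slot has exactly one rule, and no rule depends on time. This defines $\theta^*$.

A *trip* is the sequence of nodes that a bit visits on a path or loop, from the node that writes it into the first slot to the node that displays it. Every trip takes fewer than $T$ steps. Its bit is determined by the data at its first node, and also by the data at its last node. A trip that meets $\mathcal B$ lies entirely in $\mathcal W$.

*Every trip crosses the boundary of $\mathcal B$ at most once.* Put $h=+\infty$ outside $D$. A node $(j,t)$ belongs to $\mathcal B$ exactly when

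$$
t-h(j)\ge T\qquad\text{and}\qquad t+h(j)\le3T .
$$

On a path followed into $D$, properties 1 and 3 show that $t-h$ is nondecreasing and $t+h$ is nonincreasing. Such a trip can enter $\mathcal B$ but cannot leave it. In the opposite direction both monotonicities are reversed, so the trip can leave but cannot enter.

By property 1, a loop lies entirely in $D$ or entirely outside $D$. In the first case, property 4 shows that both $t-h$ and $t+h$ are nondecreasing. To cross twice, a trip would have to start before time $T+V$ and end after time $3T-V$. It would then take more than $2T-2V\ge T$ steps, which is impossible.

The bits of the cut configuration $\mathbf z$ are therefore in one-to-one correspondence with the crossing trips. Each such trip has one end in $\mathcal B$ and the other in $\mathcal W\setminus\mathcal B$. Hence the full data on either side determine $\mathbf z$.

*The omitted data can be restored.* Agents in $\mathcal N_i$ are not endpoints of paths, so their observations consist only of the loop bit. By $(*)$,

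$$
o^0_{l,T}=o^0_{l,T+\ell_l}\oplus a^0_{l,T},\qquad o^0_g=o^0_{i,T-1-\ell_i}\oplus a^0_{i,T-1-\ell_i}.
$$

The right side of the first identity is recorded in $\mathbf y$, because $h(l)=0$. The right side of the second is recorded in $\mathbf y'$. Thus, on the event $a_g=0$, the configuration $\mathbf z$ is a function of $\mathbf y$ and also a function of $\mathbf y'$.

*Every configuration occurs with $a_g=0$.* Each trip has its own action bit. Choosing these bits in order of time, we can give the trips arbitrary values. The constraint $a_g=0$ affects only the trip that starts at $g$, which must repeat the bit of the trip that ends at $g$. That earlier trip starts at a nonnegative time and ends before time $T$. It does not cross the boundary, and its bit can be chosen freely. Hence all $n$ values of $\mathbf z$ occur with positive probability jointly with $a_g=0$.

Group the nonzero rows and columns of $G_0$ by the value of $\mathbf z$ that they determine. The matrix is then block diagonal with $n$ nonzero blocks, so its rank is at least $n$. Appendix B gives the reverse inequality. ∎

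### E. Proof of Theorem 3.5

*The margins.* Information travels at most one edge per step. The window law of agent $i$ therefore depends only on the parameters of $\mathcal J=\mathcal N_i^{4r+4T+4}$, and is a polynomial of degree at most $C$ in them. By Lemma 3.4, some $n\times n$ minor of $G_0$ is not identically zero on $\Theta_{\mathcal J}$. The entries, differences and $2\times2$ determinants in the definition of $\alpha_i$ are also nonzero polynomials.

It follows that $\alpha_i\ge\min_Q|Q(\theta)|$, over at most $C$ nonzero polynomials $Q$ of degree at most $C$. These polynomials depend only on the graph in a ball of bounded radius and on the choice of $D$ and $h$. There are finitely many possibilities, so $\sup_{\Theta_{\mathcal J}}|Q|\ge1/C$ uniformly over agents and graphs.

Apply Lemma 2.3 in the affine hull of $\Theta_{\mathcal J}$, with $E=\{|Q|\le\alpha\}$ and $\alpha\in(0,1)$. The uniform probability of $E$ is at most $C\alpha^{1/C}$. Assumption 2.2 and a union bound give

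$$
\mathbb P\Big(\min_{j\in\mathcal N_i}\alpha_j\le\alpha\Big)\le C\sigma^{-C}\alpha^{1/C}.
$$

In particular, all margins are positive almost surely. Choose $\alpha$ to make the right side equal to $\delta'/2$, and apply Theorem 3.3. For every agent $i$ and all $\xi,\delta'\in(0,1)$,

$$
K\ge C(\sigma\delta')^{-C}\xi^{-2}\quad\Longrightarrow\quad\mathbb P(e_i>\xi)\le\delta'.
$$

*Part (a).* Fix a policy. Run the true and learned systems with the same policy randomness, and couple each draw in (1) maximally whenever its arguments agree. An episode uses $2H$ draws per agent. Hence

$$
\mathrm{TV}\big(\mathbb P^\pi_\theta,\mathbb P^\pi_{\hat\theta}\big)\le2H\sum_{i=1}^Ne_i. \tag{12}
$$

The right side does not depend on $\pi$. Taking $\xi=\epsilon/(2HN)$ and $\delta'=\delta/N$ proves (a).

*Part (b).* Under a decentralized policy, the history of agent $j$ depends only on draws made in $\mathcal N_j^H$. The same coupling gives

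$$
\sup_{\pi\ \text{decentralized}}|J(\pi)-\hat J(\pi)|\le\frac{2H}N\sum_{j}\sum_{i\in\mathcal N_j^H}e_i\le\frac{2HV_H}N\sum_ie_i .
$$

Take $\xi=\delta'=\epsilon\delta/(4HV_H)$. Since $e_i\le1$, we have $\mathbb E e_i\le2\xi$, so the right side has expectation at most $\epsilon\delta$. Markov's inequality proves (b).

In both cases, $J(\hat\pi)\ge\hat J(\hat\pi)-\epsilon\ge\sup_\Pi\hat J-2\epsilon\ge\sup_\Pi J-3\epsilon$. ∎

### F. Proof of Proposition 4.1

Each distribution in (3) is within total variation distance $\sigma$ of its nominal counterpart. By the coupling that gives (12), the law of an episode changes by at most $2N^2\sigma\le1/16$. The nominal optimal value is $1/2$. A $1/8$-optimal policy for the perturbed system therefore has nominal value at least $1/4$.

When it receives only zero observations, such a policy must play $(a_{j,j-1})_{j\le N/2}=\beta$ with probability at least $1/2$. A fixed policy has this property for at most two secrets.

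Draw $\beta$ uniformly from its $2^N$ values. Consider a reference run of the algorithm in which all observations are zero. This run is independent of $\beta$, so its output has the required property with probability at most $2\cdot2^{-N}$. The nominal run agrees with it unless one of its $K$ episodes plays $\beta$, which has probability at most $K2^{-N}$. The perturbed run can be coupled to agree with the nominal run except with probability $2KN^2\sigma$. Adding these three terms bounds the success probability averaged over $\beta$, and hence for some $\beta$. ∎
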